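\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\JSD}{\operatorname{JSD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\title{Alphabet Thresholds for the Gaussian Regime of\\ Locally Private Multi-Message Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
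We study shuffling when each of $n$ users sends $m$ possibly dependent messages from an alphabet of size $d$. The messages of one user are jointly $\eps_0$-locally private, and $m$ and $\eps_0$ are fixed. For two neighboring datasets, the covariance $\Sigma$ and the mean shift $v$ of the shuffled histogram predict a Gaussian privacy curve with parameter $\mu^2=v^\top\Sigma^+v$. We determine how fast $d$ may grow if this prediction is to have error $o(n^{-1/2})$ for every such randomizer and every dataset. For one message there is no restriction. For two messages the prediction holds when $d=o(n^{1/3}/\log n)$ and can fail when $d/n^{1/3}\to\infty$. For $m\ge3$ the threshold is $\log n/(2\log(m-1))$, up to an additive $O(\log\log n)$. Above these thresholds there are binary-input randomizers whose predicted leakage is negligible, although to first order they leak as much as if each user's messages had been kept together. Below the thresholds, with a further polylogarithmic margin in $n$ and a Fisher constant bounded away from zero, we obtain the worst-case privacy curve over all datasets with relative error $o(1)$, down to polynomially small $\delta$.
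\end{abstract}

\tableofcontents

\section{Introduction}

In multi-message shuffling, user $i$ turns an input $x_i$ into a \emph{bundle} $M_i$, a multiset of $m$ symbols from $\{1,\dots,d\}$. The shuffler opens the bundles and permutes all $nm$ messages. Viewing bundles as count vectors, the analyst therefore receives
\[
 N=M_1+\dots+M_n .
\]
Changing one input shifts the mean of $N$ by a vector $v$. If $N$ were Gaussian with covariance $\Sigma=\sum_i\Cov(M_i)$, its privacy would be described by the single number
\[
 \mu^2=v^\top\Sigma^+v .
\]

Shvets \cite{Shv} justified this fixed-composition Fisher constant for one message, binary inputs, a fixed alphabet and interior compositions. That paper leaves open growing alphabets on general datasets and multi-message shuffling on general datasets. It also does not determine the worst-case curve. We treat these questions together and allow arbitrary dependence within a bundle.

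Dependence brings in a new obstruction. Opening the bundles helps because different collections of bundles have the same sum. The Gaussian calculation credits the mechanism with every \emph{real} linear relation among bundles. The analyst can only be confused by \emph{integer} relations that fit within the random fluctuations of the bundle counts. We determine when this difference matters.

\subsection{Scope and limitations}

The input set and the dataset are arbitrary. The alphabet and the randomizer may depend on $n$, and no output probability is assumed to be bounded below. We do assume that the whole bundle is $\eps_0$-locally private, with $m$ and $\eps_0$ fixed. This excludes protocols based on secret sharing of an unrandomized input.

The thresholds concern the least favorable randomizer of a given size. Particular randomizers can be Gaussian on much larger alphabets (Proposition~\ref{prop:iid}). Our upper and lower bounds on the critical number of users differ by a factor $O(\log^3n)$ for $m=2$ and by a polynomial in $d$ for $m\ge3$. Constants are not evaluated, so the results are not numerical certificates at a given $n$.

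\subsection{Main contributions}

\paragraph{Supporting framework.}
Let $L$ be the likelihood ratio of two neighboring shuffled laws. Following \cite{Shv}, we write $L-1=Z+R$, where $Z$ is the linear regression of $L-1$ on $N$. Then $\Var Z=\mu^2$, and $\E R^2$ is the part of the $\chi^2$-divergence that the Gaussian calculation misses.

\paragraph{New results.}
Define
\begin{equation}\label{eq:Gamma}
 \Gamma=\begin{cases}
 1,&m=1,\\
 \min\{d^6,\ d^3\log^3(dn)\},&m=2,\\
 d^{2m+2}(m-1)^{2d},&m\ge3,
 \end{cases}
 \qquad
 \Gamma^-=\begin{cases}
 d^3,&m=2,\\
 (m-1)^{2d},&m\ge3.
 \end{cases}
\end{equation}

The first result is the bound $\E R^2\le C\Gamma/n^2$ for every randomizer in our class and every dataset (Theorem~\ref{thm:residual}). It gives the Gaussian privacy curve with error $O(\sqrt\Gamma/n)$, and the Jensen--Shannon divergence $\mu^2/8$ with error $O(\Gamma/n^2)$.

The second is a converse (Theorem~\ref{thm:lower}). For $m\ge2$ and all sufficiently large $d$, some binary-input randomizer has $\E R^2\ge c\min\{\Gamma^-,n\}/n^2$. Together these results locate the boundary of the Gaussian regime:
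\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Messages & Holds for every randomizer if & Fails for some randomizer if\\
\midrule
$m=1$ & $d$ is arbitrary & never\\[2pt]
$m=2$ & $d=o(n^{1/3}/\log n)$ & $d/n^{1/3}\to\infty$\\[4pt]
$m\ge3$ & $d\le\dfrac{\log n-(2m+3)\log\log n}{2\log(m-1)}$ & $d-\dfrac{\log n}{2\log(m-1)}\to\infty$\\
\bottomrule
\end{tabular}
\end{center}
With three messages of $\log_2\log n+O(1)$ bits each, one can have $\mu=0$ on every dataset while opening the bundles gives no first-order gain in privacy.

The third result is the exact amplification constant below the boundary (Theorem~\ref{thm:worst}). Let $I_*$ be the largest Fisher constant over constant backgrounds, defined in \eqref{eq:Istar}. Suppose that $\Gamma\log^{10}n=o(n)$ and that $I_*$ is bounded away from zero. Then, for fixed $c>1/2$, the least $\eps$ for which the mechanism is $(\eps,n^{-c})$-differentially private is
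\[
 (1+o(1))\sqrt{(2c-1)\,I_*\,\frac{\log n}{n}} .
\]

\subsection{Main theorem dependency map}

The arithmetic of bundles enters the upper bounds only through Proposition~\ref{prop:regression}, a statement about i.i.d.\ bundles.

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Layer & Result & Role\\
\midrule
Exact algebra & Lemma~\ref{lem:split} & Separates heterogeneity from arithmetic\\
Integer relations & Lemmas~\ref{lem:length}, \ref{lem:circuit} & Proposition~\ref{prop:regression} for general $m$\\
Electrical flows & Lemmas~\ref{lem:flow}, \ref{lem:resistance} & The $d^3$ bound in Proposition~\ref{prop:regression}\\
Residual bounds & Theorem~\ref{thm:residual} & Theorems~\ref{thm:local} and \ref{thm:worst}\\
Constructions & Theorem~\ref{thm:lower} & Sharpness of the thresholds\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Relation to prior work}

Amplification by shuffling was developed in \cite{Erl19,Cheu,BBGN19,FMT}. The closest work is \cite{Shv}, which proves $\E R^2=O(n^{-2})$ in the one-message setting described above by a local Edgeworth expansion. Its multi-message section treats independent repetitions of a channel on the canonical pair, where the base dataset is constant. Growing alphabets for canonical one-message pairs are studied in \cite{ShvG}. Takagi and Liew \cite{TL} give upper and lower one-message bounds in the moderate-deviation range. We include $m=1$ for comparison; our subject is $m\ge2$.

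Work on several messages includes protocols and separations \cite{BBGN20,Ghazi} and the fragmentation of reports \cite{Erl20}. We know of no earlier determination of the alphabet sizes for which the covariance describes the privacy of dependent messages. Total-variation limit theorems for lattice sums \cite{BLX,DDKT,DKS} do not decide this question, since their errors are at least as large as the privacy signal $n^{-1/2}$.

Several ideas in the proofs come from elsewhere. The marking of users is the blanket or clone decomposition \cite{BBGN19,FMT}, and averaging scores over groups goes back to Stam \cite{Stam}. The description of conditional laws by integer relations is due to Diaconis and Sturmfels \cite{DS}. The contrast between two and three messages has a combinatorial precedent in the work of De Loera and Onn on three-way tables \cite{DO}. The determinant estimate in Lemma~\ref{lem:length} is a case of Schinzel's inequality \cite{Sch}. For two messages we use recursive sparse cuts \cite{KVV} and the principle that expansion bounds effective resistance \cite{BK,AALO}.

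\subsection{Road map}

Sections~\ref{sec:model} and \ref{sec:cov} define the model and the Fisher constant. Section~\ref{sec:lr} splits the residual exactly, and Section~\ref{sec:res} bounds it. Section~\ref{sec:curves} derives divergences and privacy curves. Section~\ref{sec:boundary} proves the converse, and Section~\ref{sec:disc} concludes. Appendix~\ref{app} proves Proposition~\ref{prop:regression}.

\section{Model, definitions, and privacy curves}\label{sec:model}

\subsection{Unbundled shuffle experiments}

Let $n,d\ge2$ and $\cM=\{M\in\Z_{\ge0}^d:\sum_aM_a=m\}$. Unit vectors are written $\one_a$. A \emph{randomizer} is a family $(W_x)$ of laws on $\cM$ such that
\[
 W_x\le\kappa W_{x'}\quad\text{for all inputs }x,x',\qquad \kappa=e^{\eps_0}>1 .
\]
These laws have a common support $\cS$. Protocols with at most $m$ messages are covered by adding a blank symbol. A function on $\cM$ is \emph{linear} if it has the form $\theta^\top M$. Constant functions are linear because all bundles have size $m$.

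Fix a dataset $x_1,\dots,x_n$ and an alternative input $x'$ for user $1$. Put $p_i=W_{x_i}$ and $p'=W_{x'}$. The corresponding \emph{neighboring pair} of laws of $N$ is
\[
 P=p_1*p_2*\dots*p_n,\qquad Q=p'*p_2*\dots*p_n .
\]
Expectations refer to the first dataset unless stated otherwise. The \emph{bundled} experiment reveals the multiset $\{M_1,\dots,M_n\}$, and its quantities carry a superscript $\mathrm b$. Constants $c,C>0$ depend only on $(m,\eps_0)$ and may change from line to line.

\subsection{Privacy curves}

The ratio $L=Q/P$ lies in $[1/\kappa,\kappa]$. For $\eps\ge0$ put
\[
 \delta_{Q\Vert P}(\eps)=\E(L-e^\eps)_+ ,
\]
and let $\delta_{\rm shuf}(\eps)$ be its supremum over all ordered neighboring pairs. For a standard normal $\xi$ define
\[
 \Psi(t)=\E(\xi-t)_+=\varphi(t)-t\Phi(-t),\qquad G_\mu(\eps)=\E(\mu\xi-\eps)_+ .
\]
Thus $G_\mu(t\mu)=\mu\Psi(t)$ is the Gaussian tangent curve of \cite{Shv}.

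\subsection{Standard estimates}

Let $S=\sum_iX_i$ be a sum of independent centered variables with $\Var S=\sigma^2$. Rosenthal's inequality with constant $O(q)$ \cite{JSZ} gives, for at most $n$ summands and $q\ge\max\{2,\log n\}$,
\begin{equation}\label{eq:ros}
 \|S\|_q\le Cq\bigl(\sigma+\max_i\|X_i\|_q\bigr).
\end{equation}
If $|X_i|\le b$, the Berry--Esseen theorem in Wasserstein distance \cite{CGS} gives
\begin{equation}\label{eq:wass}
 \sup_x|\E(S-x)_+-\E(\sigma\xi-x)_+|\le Cb .
\end{equation}
If also $b\le\sigma$, Cram\'er's estimate (see \cite{CFS}) gives
\begin{equation}\label{eq:cramer}
 \Pp(S>\sigma x)=\Phi(-x)\bigl\{1+O\bigl((1+x^3)b/\sigma\bigr)\bigr\},\qquad 0\le x\le(\sigma/b)^{1/3}.
\end{equation}

\begin{lemma}[Marking]\label{lem:mark}
Let $H\subset\{2,\dots,n\}$ have size at least $\lfloor(n-1)/2\rfloor$. Suppose that $M_1$ has a law $p^\circ$ with $p^\circ\le\kappa p_j$ for all $j\in H$. The bundles in $\{1\}\cup H$ can be generated, independently of the others, together with a random set $J$ with the following properties. We have $1\in J\subset\{1\}\cup H$ and
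\[
 \Pp\{|J|<n/(4\kappa)\}\le e^{-cn}.
\]
Given $J$, the bundles indexed by $J$ are i.i.d.\ with law $p^\circ$ and independent of the rest.
\end{lemma}

\begin{proof}
Put each $j\in H$ into $J$ independently with probability $1/\kappa$. Draw $M_j$ from $p^\circ$ if $j\in J$, and from $(\kappa p_j-p^\circ)/(\kappa-1)$ otherwise. Since $\E|J|\ge n/(2\kappa)$, Hoeffding's inequality gives the tail bound.
\end{proof}

\section{Fixed-composition covariance and Fisher constant}\label{sec:cov}

Let $\Sigma_x$ be the covariance of a bundle under $W_x$, and let $v_{x,x'}=\E_{W_{x'}}M-\E_{W_x}M$. For a neighboring pair set
\[
 v=v_{x_1,x'},\qquad \Sigma=\sum_{i=1}^n\Sigma_{x_i},\qquad \theta=\Sigma^+v,\qquad \mu^2=v^\top\Sigma^+v,
\]
\[
 Z=\theta^\top(N-\E N),\qquad R=L-1-Z .
\]
Also define
\begin{equation}\label{eq:Istar}
 I_*=\sup_{x,x',z}v_{x,x'}^\top\Sigma_z^+v_{x,x'} .
\end{equation}

\begin{lemma}[Regression identities]\label{lem:reg}
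We have $\Sigma\theta=v$, $\Var Z=\mu^2$, and
\[
 \chi^2(Q\Vert P)=\mu^2+\E R^2,\qquad n\mu^2\le I_*\le\kappa^2 .
\]
If $x_2=\dots=x_n=z$, then $\mu^2\ge v^\top\Sigma_z^+v/(n+\kappa)$. Reversing the pair changes $\mu$ by a factor $1+O(1/n)$.
\end{lemma}

\begin{proof}
The signed measure $W_{x'}-W_x$ has mass zero and is bounded in absolute value by $\kappa W_z$. By Cauchy--Schwarz, $(y^\top v_{x,x'})^2\le\kappa^2y^\top\Sigma_zy$ for every vector $y$. Hence $v$ lies in the range of every $\Sigma_z$ and of $\Sigma$, and $I_*\le\kappa^2$. Summing $(\theta^\top v)^2\le I_*\theta^\top\Sigma_{x_i}\theta$ over $i$ gives $n\mu^2\le I_*$.

Both $L-1$ and $Z$ are centered and have covariance $v$ with $N$. Thus $\E[RZ]=0$, which gives the formula for $\chi^2$.

Finally, $\Var_{W_x}f\le\E_{W_x}(f-\E_{W_z}f)^2\le\kappa\Var_{W_z}f$ for every $f$. So $\Sigma_x\preceq\kappa\Sigma_z$, and $\Sigma_x\preceq\kappa\Sigma/n$ for every dataset. These inequalities give the last two claims.
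\end{proof}

\section{Exact likelihood-ratio identities}\label{sec:lr}

\begin{lemma}[A preliminary bound]\label{lem:crude}
We have $\E(L^{\rm b}-1)^2\le C\chi^2(p'\Vert p_1)/n$ and $\E(L^{\rm b}-1)^4\le C/n^2$. The same bounds hold for $L=\E[L^{\rm b}\mid N]$.
\end{lemma}

\begin{proof}
Put $r=p'/p_1-1$, which is bounded by $\kappa$ and centered under $p_1$. Then $L^{\rm b}-1$ is the conditional expectation of $r(M_1)$ given the bundled output. Apply Lemma~\ref{lem:mark} with $p^\circ=p_1$. By exchangeability, $r(M_1)$ may be replaced by $|J|^{-1}\sum_{j\in J}r(M_j)$. Jensen's inequality finishes the proof.
\end{proof}

Let $\bar p=n^{-1}\sum_ip_i$ and define
\[
 h(M)=\theta^\top M-\E_{\bar p}\,\theta^\top M,\qquad h_i=h-\E_{p_i}h .
\]
Then $Z=\sum_ih_i(M_i)$. We write $p_ih_i$ for the signed measure $M\mapsto p_i(M)h_i(M)$. Let $B_i$ be the law of the sum of the bundles other than $M_i$, and let $B_{1i}$ be the law of the sum omitting both $M_1$ and $M_i$.

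\begin{lemma}[Splitting the residual]\label{lem:split}
Put $w=p'-p_1-\sum_ip_ih_i$. Then $R=R_1+R_2$, where
\begin{equation}\label{eq:split}
 R_1P=\sum_{i=2}^n(p_ih_i)*(p_i-p_1)*B_{1i},\qquad R_2P=w*B_1 .
\end{equation}
The function $s=w/\bar p$ on $\cS$ satisfies
\begin{equation}\label{eq:s}
 \E_{\bar p}[s(M)M]=0,\qquad s=\beta-nh\quad\text{with }|\beta|\le2\kappa^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $Q-P=\sum_i(p_ih_i)*B_1+w*B_1$ and $ZP=\sum_i(p_ih_i)*B_i$. For $i\ge2$ we also have $B_1-B_i=(p_i-p_1)*B_{1i}$. This proves \eqref{eq:split}.

Next, $\sum_Mw(M)M=v-\Sigma\theta=0$. Expanding $h_i$ gives $s=\beta-nh$ with
\[
 \beta=\frac{p'-p_1}{\bar p}+\sum_i\frac{p_i}{\bar p}\,\E_{p_i}h .
\]
Averaging the inequalities $\E_{\bar p}h^2=\Var_{\bar p}h\le\kappa\Var_{p_i}h$ over $i$ gives $\E_{\bar p}h^2\le\kappa\mu^2/n$. Hence
\[
 |\E_{p_i}h|\le(\kappa\E_{\bar p}h^2)^{1/2}\le\kappa^2/n .
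\]
Since $\sum_ip_i/\bar p=n$, we obtain $|\beta|\le\kappa+\kappa^2$.
\end{proof}

The term $R_1$ comes from differences among users and vanishes on a constant dataset. The term $R_2$ comes from relations among bundles and vanishes when $m=1$.

\section{Linearization and residual bounds}\label{sec:res}

A \emph{circuit} of $\cS$ is a nonzero vector $\gamma\in\Z^{\cS}$ with coprime entries and inclusion-minimal support such that $\sum_M\gamma_MM=0$. Let $g(\cS)$ be the largest $\ell^1$ norm of a circuit, with $g(\cS)=1$ if there is none. The following estimate is proved in Appendix~\ref{app}.

\begin{proposition}[Nonlinear regression on a sum]\label{prop:regression}
Let $p$ be a law on $\cM$ with support $\cS$. Let $s=\beta-\eta$ on $\cS$, where $|\beta|\le1$, $\eta$ is linear, and $\E_p[s(M)M]=0$. For i.i.d.\ bundles with law $p$, put
\[
 f_k=\E\bigl(\E[s(M_1)\mid M_1+\dots+M_k]\bigr)^2 .
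\]
Then $\max_{\cS}|s|\le C\sqrt\Gamma$, and $f_k\le C\Gamma/k^2$ for $1\le k\le n$. Both bounds also hold with $|\cS|^2g(\cS)^2$ in place of $\Gamma$.
\end{proposition}

\begin{theorem}[Residual bounds]\label{thm:residual}
For every randomizer and every neighboring pair,
\[
 \max_i\max_{\cS}|h_i|\le\frac{C\sqrt\Gamma}{n},\qquad
 \chi^2(Q\Vert P)-\mu^2=\E R^2\le\frac{C\Gamma}{n^2}.
\]
If $\Gamma\le n$ and $q=A\log n$ with $A\ge3$, then also
\begin{equation}\label{eq:Lq}
 \|R\|_q\le C_A\frac{\log^2n}{\sqrt n}\Bigl(\frac\Gamma n\Bigr)^{1/4},
\end{equation}
where $C_A$ depends only on $(A,m,\eps_0)$.
\end{theorem}

\begin{proof}
By \eqref{eq:s}, Proposition~\ref{prop:regression} applies to $s/(2\kappa^2)$ under $\bar p$. Thus $|s|\le C\sqrt\Gamma$, and the bound on $h_i$ follows from $nh=\beta-s$.

In the $L^q$ estimates below, every variable is bounded by a fixed power of $n$ times a constant. The event $|J|<n/(4\kappa)$ of Lemma~\ref{lem:mark} therefore contributes at most $C_A/n$, and we omit it.

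\emph{The term $R_1$.}
Divide $\{2,\dots,n\}$ into two sets $H,H'$ whose sizes differ by at most one. By symmetry it suffices to bound the part of \eqref{eq:split} indexed by $H$. Apply Lemma~\ref{lem:mark} to $H'$ with $p^\circ=p_1$. For $i\in H$ put
\[
 r_i=\frac{p_i}{p_1}-1,\qquad X_i=\frac1{|J|}\sum_{j\in J}r_i(M_j).
\]
The integral of a function $F$ against the $i$th term of \eqref{eq:split} is
\[
 \E[F(N)h_i(M_i)r_i(M_1)]=\E[F(N)h_i(M_i)X_i],
\]
by exchangeability within $J$. This part of $R_1$ is therefore $\E[U\mid N]$, where $U=\sum_{i\in H}h_i(M_i)X_i$.

The family $(X_i)$ is independent of $(M_i)_{i\in H}$. Also $\E X_i^2\le\kappa^2\E|J|^{-1}\le C/n$. Hence
\[
 \E U^2=\sum_{i\in H}\Var_{p_i}(h)\,\E X_i^2\le C\mu^2/n\le C/n^2 .
\]
For the $L^q$ bound, \eqref{eq:ros} gives $\|X_i\|_q\le C_Aq/\sqrt n$. Since $n^{1/q}\le e$, the same bound holds for $\max_i|X_i|$. Applying \eqref{eq:ros} conditionally on $(X_i)$ now gives
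\[
 \|U\|_q\le C_Aq\,(\mu+\sqrt\Gamma/n)\,q/\sqrt n\le C_Aq^2/n .
\]

\emph{The term $R_2$.}
Let user $1$ draw from $\bar p$ instead of $p_1$, so that $N$ has law $\bar P=\bar p*B_1$. For the rest of the proof expectations refer to this model. We have $\kappa^{-1}\le\bar P/P\le\kappa$, so it suffices to bound
\[
 \bar R=\frac{w*B_1}{\bar P}=\E[s(M_1)\mid N].
\]
Apply Lemma~\ref{lem:mark} to $\{2,\dots,n\}$ with $p^\circ=\bar p$, and condition on $J$. For a nonempty set $G\subset J$ put
\[
 V_G=\E\Bigl[\frac1{|G|}\sum_{j\in G}s(M_j)\Bigm|\sum_{j\in G}M_j\Bigr].
\]
By exchangeability, and by independence of the bundles outside $G$,
\begin{equation}\label{eq:group}
 \E[s(M_1)\mid N,J]=\E[V_G\mid N,J].
\end{equation}
Given $J$, the variable $V_G$ is centered with second moment $f_{|G|}$. Taking $G=J$ gives
\[
 \E\bar R^2\le C\Gamma\,\E|J|^{-2}\le C\Gamma/n^2 .
\]

For \eqref{eq:Lq}, let $k=\lceil\sqrt{n\Gamma}/(4\kappa)\rceil$. When $|J|\ge n/(4\kappa)$ we have $k\le|J|$, and $J$ contains $\ell\ge cn/k$ disjoint groups of size $k$. Their variables $V_G$ are independent given $J$. Jensen's inequality, \eqref{eq:ros} and $\Gamma\le Ck$ give
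\[
 \|V_G\|_q\le Cq(\sqrt k+\sqrt\Gamma)/k\le Cq/\sqrt k .
\]
Here we used $\E_{\bar p}s^2\le\E_{\bar p}\beta^2\le C$, which holds because $s$ is orthogonal to $h$. Average \eqref{eq:group} over the groups and apply \eqref{eq:ros} again. This bounds the $L^q$ norm of the average by
\[
 Cq\Bigl(\frac{\sqrt\Gamma}{k\sqrt\ell}+\frac q{\ell\sqrt k}\Bigr)
 \le Cq^2\Bigl(\sqrt{\frac\Gamma{kn}}+\frac{\sqrt k}n\Bigr)
 \le\frac{Cq^2}{\sqrt n}\Bigl(\frac\Gamma n\Bigr)^{1/4}.\qedhere
\]
\end{proof}

The next statement covers the repeated-channel model of \cite{Shv} on all datasets.

\begin{proposition}[Independent repetitions]\label{prop:iid}
Suppose that, for at least one input $z$, the bundle consists of $m$ i.i.d.\ messages. Then Theorem~\ref{thm:residual} and the results of Section~\ref{sec:curves} hold with $\Gamma=1$, for every $d$.
\end{proposition}

\begin{proof}
Let $\pi$ be the law of one message under $z$. List each bundle in random order as $(A_1,\dots,A_m)$. Then $\bar p$ has a density in $[1/\kappa,\kappa]$ with respect to $\pi^{\otimes m}$.

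Write $nh=\sum_j\eta_0(A_j)$. By \eqref{eq:s}, $nh$ is an orthogonal projection of $\beta$ in $L^2(\bar p)$. Hence $\E_\pi\eta_0^2\le\E_{\pi^{\otimes m}}(nh)^2\le C$. Equation \eqref{eq:s} also says that $\E_{\bar p}[s\mid A_1]=0$. For $j\ge2$, the conditional density of $A_j$ given $A_1$ with respect to $\pi$ is at most $\kappa^2$. Therefore, on the support of $\pi$,
\[
 |\eta_0|\le2\kappa^2+(m-1)\kappa^2\E_\pi|\eta_0|\le C .
\]
So $nh$ and $s$ are bounded by $C$.

In the treatment of $R_2$, replace $\bar p$ by $W_z$ and $s$ by $s'=w/W_z$. This function is bounded and has $\E_{W_z}[s'\mid A_1]=0$. The conditional expectation of $s'(M_1)$ given the sum of $k$ bundles is the average of $s'$ over all $m$-subsets of the $mk$ messages. Two terms are uncorrelated unless their subsets share at least two messages. This happens for a fraction $O(k^{-2})$ of the pairs. Thus $f_k\le C/k^2$, and the proof of Theorem~\ref{thm:residual} applies with $\Gamma=1$. Section~\ref{sec:curves} uses $\Gamma$ only through that theorem.
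\end{proof}

\section{Divergences and Gaussian privacy curves}\label{sec:curves}

\subsection{A fixed neighboring pair}

\begin{theorem}[Local curve and Jensen--Shannon divergence]\label{thm:local}
For every randomizer and every neighboring pair,
\[
 \sup_{\eps\ge0}|\delta_{Q\Vert P}(\eps)-G_\mu(\eps)|\le\frac{C\sqrt\Gamma}n,
 \qquad
 \Bigl|\JSD(P\Vert Q)-\frac{\mu^2}8\Bigr|\le\frac{C\Gamma}{n^2}.
\]
The first bound also holds for $\delta_{P\Vert Q}$.
\end{theorem}

\begin{proof}
The summands of $Z$ are bounded by $b=C\sqrt\Gamma/n$. Removing $R$ from $\E(Z+R-(e^\eps-1))_+$ costs at most $\E|R|$. By \eqref{eq:wass}, replacing $Z$ by $\mu\xi$ costs at most $Cb$.

It remains to replace $e^\eps-1$ by $\eps$. For $\eps\le1$ this costs at most $\eps^2\Pp(\mu\xi>\eps)\le\mu^2$. For $\eps>1$ both expectations lie between $0$ and $G_\mu(1)\le\mu^2$. This proves the first bound. The reverse curve follows from Lemma~\ref{lem:reg}, since $G_\mu$ is $1$-Lipschitz in $\mu$.

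Put $\Delta=L-1$. Taylor expansion on $[1/\kappa,\kappa]$ gives
\[
 \JSD(P\Vert Q)=\tfrac18\E\Delta^2-\tfrac1{16}\E\Delta^3+O(\E\Delta^4).
\]
If $\Gamma>n$, the claim follows from Lemma~\ref{lem:crude}. Otherwise $\E Z^4\le3\mu^4+b^2\mu^2\le C/n^2$ and $|\E Z^3|\le b\mu^2$. Moreover,
\[
 |\E\Delta^3-\E Z^3|\le C\|R\|_2\bigl(\|\Delta\|_4^2+\|Z\|_4^2\bigr)\le C\sqrt\Gamma/n^2 .
\]
Now use $\E\Delta^2=\mu^2+\E R^2$.
\end{proof}

\subsection{The worst-case curve at small failure probability}

\begin{theorem}[Exact amplification constant]\label{thm:worst}
Fix $m$, $\eps_0$ and $A>0$, and let the alphabet and the randomizer depend on $n$. Assume that $\Gamma\log^{10}n=o(n)$ and $\liminf I_*>0$. Put $\mu_*=\sqrt{I_*/n}$. Then
\[
 \delta_{\rm shuf}(t\mu_*)=(1+o(1))\,\mu_*\{\varphi(t)-t\Phi(-t)\}
\]
uniformly for $0\le t\le\sqrt{A\log n}$. In particular, for fixed $c>1/2$, the least $\eps$ with $\delta_{\rm shuf}(\eps)\le n^{-c}$ is $(1+o(1))\sqrt{(2c-1)I_*\log n/n}$.
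\end{theorem}

\begin{proof}
Take $q=(A+3)\log n$, and let $\alpha$ be $e$ times the corresponding bound in \eqref{eq:Lq}. Then $\alpha=o((n\log n)^{-1/2})$. For large $n$,
\[
 \E(|R|-\alpha)_+\le\alpha^{1-q}\E|R|^q\le n^{-A-3}.
\]
Put $\tau=e^{t\mu_*}-1=t\mu_*+O(\log n/n)$. Every neighboring pair satisfies
\begin{equation}\label{eq:sandwich}
 \E(Z-\tau-\alpha)_+-n^{-A-3}\le\delta_{Q\Vert P}(t\mu_*)\le\E(Z-\tau+\alpha)_++n^{-A-3}.
\end{equation}
Since $\Psi(t)\ge c\varphi(t)/(1+t^2)$, the term $n^{-A-3}$ is $o(\mu_*\Psi(t))$.

Let $S$ be any sum of independent centered variables bounded by $b=C\sqrt\Gamma/n$, with variance $\sigma^2=\mu_*^2(1+O(1/n))$. Then $b/\sigma=o(\log^{-5}n)$. We claim that
\[
 \E(S-\sigma x)_+=(1+o(1))\,\sigma\Psi(x),\qquad -1\le x\le\sqrt{A\log n}+1 .
\]
For $x\le0$ this follows from \eqref{eq:wass}. For $x\ge0$, integrate \eqref{eq:cramer} from $x$ to $\log n$. By Bernstein's inequality the remaining integral is smaller than every power of $n$, which proves the claim.

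We have $(\tau\pm\alpha)/\sigma=t+o(\log^{-1/2}n)$ and $(\log\Psi)'(x)=O(1+|x|)$. Hence
\begin{equation}\label{eq:call}
 \E(S-\tau\pm\alpha)_+=(1+o(1))\,\mu_*\Psi(t).
\end{equation}

For the upper bound, recall that $\Var Z\le\mu_*^2$. Add small independent symmetric variables to $Z$ until the variance equals $\mu_*^2$. By Jensen's inequality this can only increase the right side of \eqref{eq:sandwich}, and \eqref{eq:call} applies.

For the lower bound, choose $(x,x',z)$ within $1/n$ of the supremum in \eqref{eq:Istar}, and use the dataset $(x,z,\dots,z)$. Lemma~\ref{lem:reg} gives $\mu^2=\mu_*^2(1+O(1/n))$, so \eqref{eq:call} applies to $Z$ itself. The final assertion follows by taking $A>2c-1$ and using $\log\Psi(t)\sim-t^2/2$.
\end{proof}

\section{The boundary of the Gaussian regime}\label{sec:boundary}

\begin{theorem}[Failure above the thresholds]\label{thm:lower}
Fix $m\ge2$ and $\eps_0>0$, and let $\Gamma^-$ be as in \eqref{eq:Gamma}.
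\begin{enumerate}
\item[(i)] There is $d_0=d_0(m,\eps_0)$ such that, for all $d\ge d_0$ and $n\ge2$, some binary-input randomizer satisfies
\[
 \chi^2(Q\Vert P)-\mu^2\ge c\,\frac{\min\{\Gamma^-,n\}}{n^2}
\]
for every neighboring pair.
\item[(ii)] Suppose that $n\to\infty$ and $\Gamma^-/n\to\infty$. There are binary-input randomizers with $I_*\to0$ such that, uniformly over neighboring pairs,
\[
 \sup_{\eps\ge0}|\delta_{Q\Vert P}(\eps)-\delta^{\rm b}_{Q\Vert P}(\eps)|=o(n^{-1/2}),
\]
and $\delta_{Q\Vert P}(0)\ge cn^{-1/2}$ for large $n$. For $m\ge3$ one can take $I_*=0$.
\end{enumerate}
\end{theorem}

\subsection{Randomized response carried by bundles}

Both constructions have the same form. Choose a sign function $\varsigma:\cM\to\{-1,0,1\}$. Choose a law $p$ giving mass $\nu/2$ to each of $\{\varsigma=1\}$ and $\{\varsigma=-1\}$. Put
\[
 a=\frac{\kappa-1}{\kappa+1},\qquad W_0=(1-a\varsigma)p,\qquad W_1=(1+a\varsigma)p .
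\]
This randomizer is $\eps_0$-locally private. Let $T=\sum_i\varsigma(M_i)$ and $T_0=\sum_i|\varsigma(M_i)|$.

\begin{lemma}[Recovering the signs]\label{lem:sign}
There is $\omega_0=\omega_0(\eps_0)\in(0,1]$ with the following property. Suppose that $T_0$ is a function of $N$ and that $\E\Var(T\mid N)\le\omega n\nu$. If $\omega\le\omega_0$, then
\[
 \chi^2(Q\Vert P)\ge a^2\nu/n .
\]
If $\nu=1/2$, $n\to\infty$ and $\omega\to0$, then the two conclusions about $\delta_{Q\Vert P}$ in Theorem~\ref{thm:lower}(ii) hold.
\end{lemma}

\begin{proof}
Put $\hat T=\E[T\mid N]$. Changing one input shifts the mean of $T$ by $\pm2a\nu$. Lemma~\ref{lem:crude} gives $\|L^{\rm b}-1\|_2^2\le C\nu/n$. Therefore
\[
 |\E(L-1)\hat T|=|\E(L^{\rm b}-1)\hat T|\ge2a\nu-C\nu\sqrt\omega\ge a\nu
\]
when $\omega$ is small enough. Since $\Var\hat T\le n\nu$, Cauchy--Schwarz gives the first claim.

Now let $\nu=1/2$. Given its sign, a bundle has a law that does not depend on the input. The bundled experiment is thus equivalent to the one-message shuffle of the signs. Theorem~\ref{thm:residual} with $m=1$ gives
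\[
 L^{\rm b}=c_0+c_1T+c_2T_0+R^{\rm b},\qquad |c_1|\le C/n,\quad\|R^{\rm b}\|_2\le C/n .
\]
Conditioning on $N$ yields $\|L^{\rm b}-L\|_2\le C(\sqrt{\omega/n}+1/n)$, which bounds the difference of the curves. Finally, the linear statistic $T$ shows that $(\mu^{\rm b})^2\ge(2a\nu)^2/(n\nu)$. Theorem~\ref{thm:local} with $m=1$ then gives $\delta^{\rm b}_{Q\Vert P}(0)\ge cn^{-1/2}$ for large $n$.
\end{proof}

\subsection{Three or more messages: a congruence}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $m\ge3$]
Put $k=d-2$. Consider the following $k+2$ bundles and coefficients:
\[
\begin{array}{c|ccc}
 M&m\one_1&(m-1)\one_j+\one_{j+1}\quad(1\le j\le k)&m\one_{k+1}\\ \hline
 \gamma_M&(1-m)^k&m(1-m)^{k-j}&-1
\end{array}
\]
Checking each coordinate gives $\sum_M\gamma_MM=0$, and hence $\sum_M\gamma_M=0$. The first $k+1$ bundles are linearly independent, and $\gamma$ has an entry $-1$. So every integer relation among these bundles is an integer multiple of $\gamma$. Its length is $g=\|\gamma\|_1\ge(m-1)^{d-2}$.

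Let $\varsigma=\operatorname{sign}\gamma$ and $p=\nu|\gamma|/g$ on these bundles. Put the remaining mass on the bundle $m\one_d$, with sign $0$. Then $W_1-W_0$ is a multiple of $\gamma$, so $v=0$ and $I_*=0$. Also $T_0=n-N_d/m$.

Two vectors of bundle counts with the same sum $N$ differ by a multiple of $\gamma$. Therefore $N$ determines $T$ modulo $g$. Let $\tilde T$ be a member of this residue class nearest to $\E T$. Then $\tilde T=T$ when $|T-\E T|<g/2$, and always $|\tilde T-T|\le2|T-\E T|$. It follows that
\[
 \E\Var(T\mid N)\le\E(T-\tilde T)^2\le\frac{16}{g^2}\E(T-\E T)^4\le\frac{16}{g^2}\{3(n\nu)^2+4n\nu\}.
\]
Lemma~\ref{lem:sign} thus applies with $\omega=(48n\nu+64)/g^2$.

For (i), choose $d_0$ so that $g^2\ge128/\omega_0$, and take $\nu=\min\{1,\omega_0g^2/(96n)\}$. For (ii), take $\nu=1/2$.
\end{proof}

\subsection{Two messages: rare shortcuts}

For $m=2$, bundles are edges of a graph on the alphabet. The preceding construction then has $g=O(d)$ and reaches only $d\asymp\sqrt n$. To reach $n^{1/3}$ we join the ends of a long path by many rarely used short paths. These paths add much variance to $N$. However, most of those that are used carry a single edge, which the analyst can identify and subtract.

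\begin{proof}[Proof of Theorem~\ref{thm:lower} for $m=2$]
Let $r=\lfloor(d-2)/5\rfloor\ge8$ and $\nu\le1/2$. Put $\zeta=n\nu/r^3$ and $\tau=\zeta^{2/3}$. We use three kinds of bundles.
\begin{itemize}
\item A long path $o_0,o_1,\dots,o_{2r}$. Its $l$th edge has sign $(-1)^{l-1}$ and $p$-mass $\nu/(2r)$.
\item For each $j\le r$, a short path $o_0,u_j,u_j',u_j'',o_{2r}$ with three new symbols. Each of its four edges has sign $0$ and mass $\tau/n$.
\item A loop on one further symbol, with sign $0$ and all the remaining mass.
\end{itemize}
This uses $5r+2\le d$ symbols. The short paths have total mass $4\nu^{2/3}/(rn^{1/3})\le1/2$, so $p$ is well defined. The number of loops is determined by $N$, and the number of short-path edges is $\sum_j(N_{u_j}+N_{u_j''})$. Hence $T_0$ is a function of $N$.

\emph{The Fisher constant.}
The alternating sum along the long path gives $v_{0,1}=(a\nu/r)(\one_{o_0}-\one_{o_{2r}})$. Let $f$ be the signed measure with values $(a\nu/r^2)(1,-1,1,-1)$ along each short path. It has mass zero, and $\sum_Mf(M)M=v_{0,1}$. Short-path edges have mass $\tau/n$ under both inputs. By Cauchy--Schwarz,
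\begin{equation}\label{eq:smallI}
 I_*\le\sum_M\frac{f(M)^2}{\tau/n}=\frac{4a^2\nu^2n}{r^3\tau}=4a^2\nu\zeta^{1/3}.
\end{equation}

\emph{Recovery of $T$.}
Let $y_1,\dots,y_{2r}$ be the edge counts on the long path, and let $z_{j1},\dots,z_{j4}$ be those on short path $j$. Since $N_{o_l}=y_l+y_{l+1}$ for $1\le l<2r$, each difference $(-1)^{l-1}y_l-y_1$ is a function of $N$. So is $T-2ry_1$. Moreover,
\[
 y_1=N_{o_0}-\sum_jz_{j1},\qquad z_{j1}=(N_{u_j}-N_{u_j'})_++\min\{z_{j1},z_{j3}\}.
\]
Thus $T+2rX$ is a function of $N$, where $X=\sum_j\min\{z_{j1},z_{j3}\}$.

Deleting one user changes $X$ by at most one. A change requires that user to send the first or third edge of a short path, and another user to send the other of these two edges. This has probability at most $(2r\tau/n)\tau$. The Efron--Stein inequality gives $\Var X\le2r\tau^2$. Therefore
\[
 \E\Var(T\mid N)\le4r^2\Var X\le8r^3\tau^2=8\zeta^{1/3}\,n\nu,
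\]
and Lemma~\ref{lem:sign} applies with $\omega=8\zeta^{1/3}$.

For (i), take $\nu=\min\{1/2,(\omega_0r/8)^3/n\}$. Then $\omega\le\omega_0$, so $\chi^2(Q\Vert P)\ge a^2\nu/n$. Meanwhile \eqref{eq:smallI} gives $\mu^2\le a^2\nu/(2n)$. For (ii), take $\nu=1/2$, so that $\zeta\to0$.
\end{proof}

\subsection{The thresholds}

\begin{corollary}[Alphabet thresholds]\label{cor:threshold}
Fix $m$ and $\eps_0>0$, and let $d=d(n)$. Put
\[
 \mathcal E_n=\sqrt n\,\sup|\delta_{Q\Vert P}(\eps)-G_\mu(\eps)|,
\]
where the supremum is over all randomizers, all neighboring pairs and all $\eps\ge0$.
\begin{enumerate}
\item[(i)] If $m=1$, then $\mathcal E_n\to0$ for every $d(n)$.
\item[(ii)] If $m=2$, then $\mathcal E_n\to0$ when $d=o(n^{1/3}/\log n)$, and $\liminf\mathcal E_n>0$ when $d/n^{1/3}\to\infty$.
\item[(iii)] If $m\ge3$, then $\mathcal E_n\to0$ when $2d\log(m-1)\le\log n-(2m+3)\log\log n$, and $\liminf\mathcal E_n>0$ when $2d\log(m-1)-\log n\to\infty$.
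\end{enumerate}
\end{corollary}

\begin{proof}
In the positive cases $\Gamma=o(n)$, so Theorem~\ref{thm:local} applies. In the negative cases Theorem~\ref{thm:lower}(ii) gives $\sqrt n\,G_\mu(0)\le\sqrt{I_*}\to0$ and $\sqrt n\,\delta_{Q\Vert P}(0)\ge c$.
\end{proof}

\begin{remark}[Full support does not help]
In Theorem~\ref{thm:lower}(ii), mix both laws with the uniform law on $\cM$, giving it weight $n^{-2}$. This does not increase $I_*$, and it changes every privacy curve by $O(1/n)$. The failure therefore persists under full support.
\end{remark}

\begin{remark}[A prescribed support]\label{rem:support}
By Proposition~\ref{prop:regression}, Theorems~\ref{thm:residual}, \ref{thm:local} and \ref{thm:worst} hold with $|\cS|^2g(\cS)^2$ in place of $\Gamma$. Conversely, the congruence argument with $\nu=1$ applies to any circuit of $\cS$. For $2\le n\le\omega_0g(\cS)^2/80$ it gives a randomizer supported in $\cS$ with $I_*=0$ and $\chi^2(Q\Vert P)\ge a^2/n$. Up to constants and a factor $|\cS|^2$, the number of users needed to guarantee the Gaussian regime on $\cS$ is thus the squared length of its longest circuit.
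\end{remark}

\section{Discussion}\label{sec:disc}

For a fixed local privacy budget, the fixed-composition Fisher constant describes multi-message shuffling on every dataset once $n\gg\Gamma$. In this range, opening the bundles hides everything about one user's input, to first order, except what linear statistics of the histogram reveal. Beyond the thresholds the analyst can use congruences or identify isolated bundles. An accountant that uses only the Gaussian parameter $\mu$ can then understate the leakage by an unbounded factor.

We do not know whether the logarithms in the two-message bound can be removed, or what the correct polynomial factor is for $m\ge3$. The sharp dependence on a growing $\eps_0$ is also open.

\appendix

\section{Lattice regression lemmas}\label{app}

This appendix proves Proposition~\ref{prop:regression}. If $m=1$, then $\E_p[s(M)M]=0$ forces $s=0$. We therefore assume $m\ge2$. Summing the coordinates of $\E_p[s(M)M]=0$ shows that $\E_ps=0$.

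\subsection{Poissonization}

Let $Y=(Y_e)$ be finitely many independent Poisson variables with means $\lambda_e>0$. Put $D_eF(Y)=F(Y+\one_e)-F(Y)$. For bounded $F$ we have $\E[(Y_e-\lambda_e)F]=\lambda_e\E D_eF$. We also use the Fock space identity \cite{LP}
\begin{equation}\label{eq:fock}
 \E F^2=\sum_{j\ge0}\frac1{j!}\sum_{e_1,\dots,e_j}\lambda_{e_1}\cdots\lambda_{e_j}(\E D_{e_1}\cdots D_{e_j}F)^2
 =\sum_{\mathbf j}\frac{\lambda^{\mathbf j}}{\mathbf j!}(\E D^{\mathbf j}F)^2,
\end{equation}
where $\mathbf j$ ranges over multi-indices. For a vector $u=(u_e)$ write $|u|^2=\sum_eu_e^2/\lambda_e$. The term $j=1$ gives
\begin{equation}\label{eq:first}
 \Bigl|\sum_eu_e\E D_eF\Bigr|\le|u|\,\|F\|_2 .
\end{equation}

Fix $k$. Index the variables by the bundles $e\in\cS$, take $\lambda=kp$, and put $S=\sum_eY_e\,e$. The total count $K=\sum_eY_e$ is Poisson with mean $k$ and is a function of $S$. Define
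\[
 \psi(S)=1\{K\le k\}\,\E\Bigl[\sum_es_eY_e\Bigm|S\Bigr],
\]
and set $\psi=0$ at unattainable points. Then $\|\psi\|_\infty\le k\max|s|$.

The sequence $f_j$ is nonincreasing, since adding an independent bundle is post-processing. Conditioning on $K$ gives
\begin{equation}\label{eq:depois}
 \|\psi\|_2^2=\sum_{j=1}^k\Pp(K=j)\,j^2f_j\ge ck^2f_k .
\end{equation}
On the other hand, put $w_e=\lambda_es_e$. Since $\sum_ew_e=0$,
\begin{equation}\label{eq:dual}
 \|\psi\|_2^2=\E\Bigl[\psi\sum_es_e(Y_e-\lambda_e)\Bigr]=\sum_ew_e\E D_e\psi .
\end{equation}
The vector $w$ is a real relation, that is, $\sum_ew_e\,e=0$. We must use this fact to improve on \eqref{eq:first}.

\subsection{Circuits}

\begin{lemma}[Length of a circuit]\label{lem:length}
For $m\ge2$, every $\cS\subset\cM$ satisfies $g(\cS)\le2d(m-1)^{d-1}$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a circuit with $r+1$ bundles in its support. These bundles have rank $r\le d$. Join two of them when they share a symbol. The resulting graph is connected, because the restriction of $\gamma$ to a component is again a relation.

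Choose a spanning tree and orient its edges. Let $\mathsf B$ be the $d\times r$ matrix whose columns are the differences $M-M'$ along the tree edges. Since $M$ and $M'$ share a symbol, each column is a sum of at most $m-1$ vectors of the form $\one_a-\one_b$. A matrix with columns of that form is totally unimodular. By multilinearity, every minor of $\mathsf B$ of order $r-1$ is at most $(m-1)^{r-1}$ in absolute value.

The boundary map of the tree is a bijection from edge weights to zero-sum weights on the $r+1$ bundles. Every relation has sum zero, so $\ker\mathsf B$ is one-dimensional. Cramer's rule gives a nonzero vector in $\ker\mathsf B$ whose entries are, up to sign, minors of order $r-1$. Its boundary is a nonzero integer multiple of $\gamma$, and has $\ell^1$ norm at most $2r(m-1)^{r-1}$.
\end{proof}

\begin{lemma}[One circuit]\label{lem:circuit}
Every circuit $\gamma$ satisfies $\bigl|\sum_e\gamma_e\E D_e\psi\bigr|\le|\gamma|^2\|\psi\|_2$.
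\end{lemma}

\begin{proof}
If $|\gamma|\ge1$, use \eqref{eq:first}. Otherwise split $\gamma=\gamma^+-\gamma^-$ into positive and negative parts. Adding $\gamma^+$ or $\gamma^-$ to $Y$ changes $S$ by the same vector. Hence
\[
 \prod_e(1+D_e)^{\gamma_e^+}\psi=\prod_e(1+D_e)^{\gamma_e^-}\psi .
\]
Expand both sides and take expectations. The constant terms cancel, and the linear terms give the sum we wish to bound. By \eqref{eq:fock} and Cauchy--Schwarz, the higher terms on either side contribute at most $\|\psi\|_2$ times the square root of
\[
 \sum_{\mathbf j:\,\sum j_e\ge2}\ \prod_e\binom{\gamma_e^\pm}{j_e}^2\frac{j_e!}{\lambda_e^{j_e}}
 \le\exp(|\gamma^\pm|^2)-1-|\gamma^\pm|^2\le|\gamma^\pm|^4 .
\]
Finally, $|\gamma^+|^2+|\gamma^-|^2=|\gamma|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regression}, except for the bound $d^3\log^3(dn)$]
We use conformal decomposition \cite{Roc}. Every real relation $w$ is a sum of at most $|\cS|$ terms $\alpha_\gamma\gamma$, where $\alpha_\gamma>0$, each $\gamma$ is a circuit, and every nonzero $\gamma_e$ has the sign of $w_e$. In particular $\alpha_\gamma|\gamma_e|\le|w_e|$.

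A relation annihilates the linear function $\eta$. Each circuit in the decomposition therefore satisfies
\[
 \alpha_\gamma|\gamma|^2\le\sum_e|\gamma_e|\,|s_e|=\sum_e\gamma_es_e=\sum_e\gamma_e\beta_e\le g(\cS).
\]
Every $e$ with $s_e\ne0$ lies in one of these circuits, where $|\gamma_e|\ge1$. Hence $\max|s|\le g(\cS)$.

By \eqref{eq:dual} and Lemma~\ref{lem:circuit}, $\|\psi\|_2\le|\cS|g(\cS)$. Then \eqref{eq:depois} gives $f_k\le C|\cS|^2g(\cS)^2/k^2$. Lemma~\ref{lem:length} and $|\cS|\le d^m$ give the bounds with $d^{2m+2}(m-1)^{2d}$, which equals $d^6$ when $m=2$. For $m=2$ we also have $\max|s|\le2d\le C\sqrt\Gamma$.
\end{proof}

\subsection{Two messages}

Order each bundle uniformly at random. Regard the ordered pair $(a,b)$ as an edge $e$ with endpoints $e^+=(a,+)$ and $e^-=(b,-)$. This gives a bipartite graph on a set $V$ of $D=2d$ vertices, in which we keep only edges of positive probability. For an edge vector $u$ and a vertex function $\vartheta$ put
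\[
 \partial u=\sum_eu_e(\one_{e^+}-\one_{e^-}),\qquad \nabla\vartheta_e=\vartheta(e^+)-\vartheta(e^-).
\]
We call $u$ a \emph{circulation} if $\partial u=0$.

Repeat the Poissonization with ordered pairs, and define $\psi$ by conditioning on $\partial Y\in\Z^V$ in place of $S$. The vector $\partial Y$ determines $S$, so the inequality $\|\psi\|_2^2\ge ck^2f_k$ still holds. So does \eqref{eq:dual}. The total conductance is $\sum_e\lambda_e=k$, and $\|\psi\|_\infty\le kD$. Linear functions of bundles become gradients $\nabla\vartheta$. By symmetry of the ordering, $w=\lambda s$ is a circulation.

\begin{lemma}[Circulations in parts of small resistance]\label{lem:flow}
Let $V$ be partitioned into parts. Suppose that for any $a,b$ in one part there is a flow $f$ on the edges within that part with $\partial f=\one_a-\one_b$ and $|f|^2\le\rho$. Let $r\ge2$ be an integer with $r\rho\le1/4$. Then every circulation $u$ supported on edges within parts satisfies
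\[
 \Bigl|\sum_eu_e\E D_e\psi\Bigr|\le6\sqrt\rho\,|u|\bigl(\|\psi\|_2+2^{-r}\sqrt D\,\|\psi\|_\infty\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathsf x_a$ be translation by $\one_a$, acting on functions on $\Z^V$. These operators commute, and $D_e=\mathsf x_{e^+}\mathsf x_{e^-}^{-1}-1$. For every edge vector $f$ we thus have
\[
 \sum_ef_eD_e\mathsf x_{e^-}=\sum_a(\partial f)_a\mathsf x_a .
\]
Choose a root in each part. Let $o(a)$ be the root of the part containing $a$, and put $\mathsf y_a=\mathsf x_a\mathsf x_{o(a)}^{-1}$. Let $f^a$ be a flow within that part with $\partial f^a=\one_a-\one_{o(a)}$ and $|f^a|^2\le\rho$. The restriction of $u$ to each part is a circulation. Hence
\[
 \sum_eu_eD_e\mathsf y_{e^-}=0,\qquad \mathsf y_a=1+\sum_ef_e^aD_e\mathsf y_{e^-}.
\]
Substitute the second identity into the first $r-1$ times. This gives
\begin{equation}\label{eq:iterate}
 0=\sum_{j=1}^{r-1}\sum_{e_1,\dots,e_j}u^{(j)}D_{e_1}\cdots D_{e_j}
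 +\sum_{e_1,\dots,e_r}u^{(r)}D_{e_1}\cdots D_{e_r}\mathsf y_{e_r^-},
\end{equation}
where $u^{(j)}=u_{e_1}f^{e_1^-}_{e_2}\cdots f^{e_{j-1}^-}_{e_j}$. Summing over the last index first shows that
\[
 \sum_{e_1,\dots,e_j}\frac{(u^{(j)})^2}{\lambda_{e_1}\cdots\lambda_{e_j}}\le|u|^2\rho^{j-1}.
\]

Apply \eqref{eq:iterate} to $\psi$ and take expectations. The term $j=1$ is the sum we wish to bound. By \eqref{eq:fock}, the term of order $j<r$ is at most $|u|(j!\rho^{j-1})^{1/2}\|\psi\|_2$ in absolute value.

Split the last sum according to the vertex $a=e_r^-$, and apply \eqref{eq:fock} to each $\mathsf y_a\psi$. Cauchy--Schwarz over $a$ bounds it by $|u|(D\,r!\rho^{r-1})^{1/2}\|\psi\|_\infty$. For $2\le j\le r$ we have $j!\rho^{j-1}\le2\rho\,4^{2-j}$. Adding the bounds proves the lemma.
\end{proof}

Call $U\subset V$ \emph{$\phi$-expanding} if, for every $U'\subset U$, the edges between $U'$ and $U\setminus U'$ have total conductance at least $\phi\min\{|U'|,|U\setminus U'|\}$. Put $\Lambda=1+\log D$.

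\begin{lemma}[Expansion bounds resistance]\label{lem:resistance}
Any two vertices $a,b$ of a $\phi$-expanding set $U$ are joined by a unit flow $f$ within $U$ with $|f|^2\le2\Lambda/\phi$.
\end{lemma}

\begin{proof}
Take the unit electrical current from $a$ to $b$ in the network induced on $U$. Its energy $|f|^2$ equals the potential difference between $a$ and $b$. Order the vertices by decreasing potential, with $a$ first and $b$ last.

The total current from the first $i$ vertices to the rest is one. Every edge across this cut has a potential drop at least as large as the $i$th gap between consecutive potentials. That gap is therefore at most $1/(\phi\min\{i,|U|-i\})$. Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Completion of the proof of Proposition~\ref{prop:regression}]
Put $r=\lceil2\log_2(kD)\rceil$, so that $2^{-r}\sqrt D\|\psi\|_\infty\le1$. For $j\ge1$ put $\phi_j=2^{j+2}\Lambda r$.

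\emph{A hierarchy of partitions.}
Start from $\mathcal P_0=\{V\}$. Obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by splitting parts along cuts that violate $\phi_j$-expansion until no such cut remains. Let $b_j$ be the sum of the sizes of the smaller sides in these splits. A vertex lies on a smaller side at most $\log_2D$ times in the whole process. Hence
\[
 \sum_jb_j\le D\log_2D .
\]
Let $E_j$ be the set of edges within parts of $\mathcal P_j$. The edges in $E_{j-1}\setminus E_j$ have total conductance at most $\phi_jb_j$. The whole graph has conductance $k$ and no loops, so $E_{j_*}$ is empty for $j_*=\lceil\log_2k\rceil+1$.

\emph{Decomposition of $w$.}
Let $\vartheta^j$ minimize $\sum_{e\in E_j}\lambda_e(\beta_e-\nabla\vartheta_e)^2$. Put $w^j=\lambda(\beta-\nabla\vartheta^j)$ on $E_j$, and $w^j=0$ elsewhere. Then $w^j$ is the orthogonal projection of $\lambda\beta$, in the norm $|\cdot|$, onto the circulations supported on $E_j$. These spaces decrease with $j$. Also $w^0=w$ and $w^{j_*}=0$.

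Within a connected component of $(V,E_j)$, consecutive values of $\vartheta^j$ differ by at most one. Otherwise, slightly shrinking the gap would decrease the squared residual on every edge crossing it, since $|\beta|\le1$. After adding a constant on each component we may therefore assume $0\le\vartheta^j\le D-1$. Then $|\beta_e-\nabla\vartheta^j_e|\le D$ on every edge of the graph.

Use $\vartheta^j$ as a competitor in the minimization on $E_{j-1}$. By Pythagoras' theorem,
\begin{equation}\label{eq:increment}
 |w^{j-1}-w^j|^2=|w^{j-1}|^2-|w^j|^2\le D^2\phi_jb_j .
\end{equation}

\emph{Summation.}
Insert $w=\sum_{j=1}^{j_*}(w^{j-1}-w^j)$ into \eqref{eq:dual}. By \eqref{eq:first} and \eqref{eq:increment}, the term $j=1$ contributes at most $D(8\Lambda rb_1)^{1/2}\|\psi\|_2$.

For $j\ge2$, the circulation $w^{j-1}-w^j$ is supported within the parts of $\mathcal P_{j-1}$. By Lemma~\ref{lem:resistance}, Lemma~\ref{lem:flow} applies with $\rho=2\Lambda/\phi_{j-1}\le1/(4r)$. Since $\rho\phi_j=4\Lambda$, this term contributes at most $12D(\Lambda b_j)^{1/2}(\|\psi\|_2+1)$.

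By Cauchy--Schwarz, $\sum_j\sqrt{b_j}\le(j_*D\log_2D)^{1/2}$. Altogether,
\[
 \|\psi\|_2^2\le CD^{3/2}\log^{3/2}(kD)\,(\|\psi\|_2+1).
\]
Hence $\|\psi\|_2^2\le Cd^3\log^3(dk)$. Together with $\|\psi\|_2^2\ge ck^2f_k$ and $k\le n$, this proves the remaining bound.
\end{proof}

\end{document}
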